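# Explicit Nonlinear Restricted Isometries, and Dimensionality Reduction for Sparse Vectors in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $1<p<\infty$ and $\alpha>0$, we construct an explicit, deterministic, nonlinear map from the $k$-sparse vectors of $\ell_p^d$ into $\ell_p^m$ that preserves all distances up to $1\pm\varepsilon$. It has $m=k^{1+\alpha}\,\mathrm{poly}(\varepsilon^{-1}\log d)$ and costs $\mathrm{poly}(\varepsilon^{-1}\log d)$ operations per non-zero of its input. A randomized version has $m=k\cdot\mathrm{poly}(\varepsilon^{-1}\log d)$. By comparison, a matrix with this guarantee needs $\Omega(k^p)$ rows when $p\ne2$ and $d$ is large, and a column with $\Omega(\min\{k,d/m\})$ non-zeros when $p=2$.

For $p=2$ we deduce that, with constant probability, any $n$ points that are $k$-sparse can be mapped obliviously into the Johnson-Lindenstrauss dimension $O(\varepsilon^{-2}\log n)$. The time per point is $k\cdot\mathrm{poly}(\varepsilon^{-1}\log d)$, independently of $n$. The same time suffices to embed all $k$-sparse vectors into dimension $O(\varepsilon^{-2}k\log(ed/k))$.

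**Keywords and phrases** dimensionality reduction, Sparse Johnson-Lindenstrauss Transform, restricted isometry, nonlinear embeddings, lossless expanders

## 1 Introduction

High-dimensional data is often sparse, and one would like to reduce its dimension in about the time needed to read its non-zero entries. The benchmark for the target dimension is the Johnson-Lindenstrauss (JL) lemma [16].

▶ **Lemma 1** (JL lemma). *Let $0<\varepsilon<1$. Every set $X$ of $n$ points in $\mathbb R^d$ has a map $f$ into $\mathbb R^m$, with $m=O(\varepsilon^{-2}\log n)$, that satisfies the following for $p=2$:*

$$\forall x,y\in X,\quad (1-\varepsilon)\|x-y\|_p\le\|f(x)-f(y)\|_p\le(1+\varepsilon)\|x-y\|_p. \tag{1}$$

The best possible $m$ is now known [19, 14], but the best time for evaluating $f$ is not. Suppose that $X$ lies in $\Sigma_k$, the set of vectors with at most $k$ non-zero entries. Fast transforms [1, 15] take time nearly linear in $d$, however small $k$ is. The Sparse JL Transform (SJLT) of Kane and Nelson [17], given two short analyses by Cohen, Jayram and Nelson [9], takes time $O(k\varepsilon^{-1}\log n)$.

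Sparser matrices offer little more. At the JL dimension, some column must have $\Omega(\varepsilon^{-1}\log n/\log(1/\varepsilon))$ non-zeros [20]. Høgsgaard et al. [13] showed that this persists for sparse points with $d\ll n$, provided $m$ is sufficiently smaller than $d$. For constant $\varepsilon$ and $k=\log n=d^{0.1}$, the two approaches therefore cost about $k^{10}$ and $k^2$, although the input and the output both have size $O(k)$.

The extreme case is $X=\Sigma_k$. A matrix satisfying (1) on this set is said to have the *restricted isometry property* (RIP). Expanders give excellent RIP matrices for $p=1$ [5]. For $p>1$ there are three obstacles, even when $\varepsilon$ is constant.

- **Sparsity.** For $p=2$, some column has $\Omega(\min\{k,d/m\})$ non-zeros [8, 20].
- **Explicitness.** For $p=2$, random matrices need only $O(k\log(ed/k))$ rows. Explicit ones long needed about $k^2$ rows [10], with a slight improvement in [7]. Kümmerle and Mixon recently reached $k=m^{2/3-o(1)}$ [18].
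- **Dimension.** For fixed $p\ne2$ and $d$ large in terms of $k$, every RIP matrix has $\Omega(k^p)$ rows [2].

Cohen, Jayram and Nelson point out that the proofs of the JL lemma all produce linear maps. Condition (1) does not ask for linearity, and we show that without it all three obstacles disappear.

**Our Main Contribution.** Fix $1<p<\infty$ and $\alpha>0$. Let $Q$ stand for $(\varepsilon^{-1}\log 2d)^{O(1)}$, where the exponent depends only on $p$ and $\alpha$.

1. We give an explicit, deterministic, piecewise linear map that satisfies (1) on all of $\Sigma_k$. It has $m\le k^{1+\alpha}Q$ and takes time $Q$ per non-zero. Replacing an explicit graph by a random one gives $m\le kQ$ (Theorem 6).
2. For $p=2$ we give randomized oblivious maps that take time $kQ$ per point and succeed with constant probability. They reach dimension $O(\varepsilon^{-2}\log n)$ for $n$ points of $\Sigma_k$, and dimension $O(\varepsilon^{-2}k\log(ed/k))$ for all of $\Sigma_k$ (Theorem 9).
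3. For $\varepsilon\le1/16$, the map in item 1 can be inverted stably from noisy values, by an iteration that converges geometrically and takes time $dQ$ per step (Theorem 10).

In the example above, the embedding time falls from $k^2$ to $k\cdot\mathrm{polylog}(k)$. The bound $k$ must be known in advance, and we improve on the SJLT only when $\log n$ exceeds a fixed power of $\varepsilon^{-1}\log d$. The problem of constructing optimal explicit RIP *matrices* is not addressed.

The closest earlier nonlinear embedding is due to Silwal, Woodruff and Zhang [21]. Their randomized map takes $n$ *non-negative* $k$-sparse vectors into $\ell_p$ of dimension $k\log(nk)\,\mathrm{poly}(1/\varepsilon)$. This bound does not depend on $p$, but it is quadratic in $k$ when $n$ is as large as a net for the unit vectors of $\Sigma_k$. Berger et al. [4] used a multi-round assignment procedure to embed sparse binary vectors into a low-dimensional Hamming space with polylogarithmic distortion.

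Several of our ingredients are borrowed. Peeling a set in an expander goes back to expander codes [22], and Zimand [23] used it for online matching with logarithmic load. An outer expander is combined with a small inner map in [11], and our inner map is that of DeVore [10]. The new step is a peeling procedure for real vectors that stays Lipschitz in $\ell_p$ through all its rounds.

## 2 Preliminaries

Throughout, $d\ge2$, $1\le k\le d$, $0<\varepsilon<1$, and $\log$ is to base 2. We write $\|x\|_0$ for the number of non-zeros of $x$. The space $\mathbb R^T$ consists of the vectors supported in $T\subseteq[d]$, and $\mathbb R_+^T$ of the non-negative ones. Sparse vectors are stored as lists, and arithmetic operations and comparisons have unit cost. Put

$$K=\min\{3k,d\},\qquad J=\lfloor\log K\rfloor+1 .$$

A *$(K,D,g)$-expander* assigns to each $i\in[d]$ a set $\Gamma(i)\subseteq[M]$ of $D$ *buckets*, in such a way that

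$$\Big|\bigcup_{i\in S}\Gamma(i)\Big|\ge(D-g)|S|\qquad\text{whenever } |S|\le K. \tag{2}$$

Here $g\ge1$ is an integer. An *edge* is a pair $(i,r)$ with $r\in\Gamma(i)$. We then also say that bucket $r$ contains $i$.

▶ **Lemma 2.** *For $0<\gamma<1/2$, a $(K,D,g)$-expander with $g\le\gamma D$ can be obtained in either of two ways.*

(a) *Explicitly, for any fixed $\alpha>0$, with $D=(\gamma^{-1}\log 2d)^{O(1)}$ and $M\le K^{1+\alpha}D^{O(1)}$. Each $\Gamma(i)$ is computable in time $(\gamma^{-1}\log 2d)^{O(1)}$.*

(b) *At random, with success probability at least $9/10$, with $D=O(\gamma^{-1}\log 2d)$ and $M=O(KD/\gamma)$.*

**Proof.** Guruswami, Umans and Vadhan [12] construct explicit graphs in which sets of size at most $K$ expand by $(1-\gamma/2)D$, with $D=O(\gamma^{-1}\log d\log K)^{1+1/\alpha}$ and $M\le D^2K^{1+\alpha}$. Tag buckets with edge labels, so that the neighbors of each $i$ are distinct. Replicate the buckets if necessary so that $D\ge2/\gamma$. Then $g=\lceil\gamma D/2\rceil$ gives (a).

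For (b), take $g=\lceil\ln 20d\rceil$ and $D=\lceil g/\gamma\rceil$. Let each $i$ choose one uniform bucket in each of $D$ groups of size $\lceil e^2KD/g\rceil$. Expose the choices of a set $S$ with $|S|\le K$ one at a time. Each repeats an earlier bucket with conditional probability at most $g/(e^2D)$. The probability of $g|S|$ repeats is thus at most

$$\binom{D|S|}{g|S|}\Big(\frac g{e^2D}\Big)^{g|S|}\le e^{-g|S|}\le(20d)^{-|S|}.$$

Now sum over nonempty $S$. ◀

▶ **Lemma 3.** *In a $(K,D,g)$-expander, every $T$ with $|T|\le K$ admits pairwise disjoint sets $O_i\subseteq\Gamma(i)$, $i\in T$, each of size $D-g$.*

**Proof.** Apply Hall's theorem to $D-g$ copies of each $i\in T$. ◀

We fix such sets for each $T$ and say that $i$ *owns* the buckets of $O_i$. Ownership depends on $T$, and it is used only in the analysis.

Next, let $\Delta=\lceil\log d\rceil$ and let $q$ be prime. Let $G_i\subseteq\mathbb F_q^2$ be the graph of the polynomial whose coefficients are the $\Delta$ binary digits of $i-1$. Then $|G_i|=q$, and $|G_i\cap G_j|\le\Delta$ for $i\ne j$.

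▶ **Lemma 4.** *If $\|w\|_0\le B$ and $q\ge2\Delta B^{\max\{1,p-1\}}$, then $\|\sum_iw_i\mathbf 1_{G_i}\|_p^p\le2q\|w\|_p^p$.*

**Proof.** Let $n_z$ count the $i$ in the support of $w$ with $z\in G_i$. By Hölder's inequality, the left side is at most $\sum_i|w_i|^p\sum_{z\in G_i}n_z^{p-1}$. For $i$ in the support and $z\in G_i$, we have

$$n_z^{p-1}\le1+2(n_z-1)B^{\max\{0,p-2\}}.$$

Also $\sum_{z\in G_i}(n_z-1)\le\Delta B$. So the inner sum is at most $2q$. ◀

The following result is needed only in Section 4.2.

▶ **Theorem 5** (Jain, Pillai, Sah, Sawhney and Smith [15]). *For $N,n\ge2$ there is a random linear map on $\mathbb R^N$, with $O(\varepsilon^{-2}\log n)$ rows, that can be applied in time $N\log^{O(1)}N$. With probability at least $2/3$, it preserves the Euclidean norms of any $n$ fixed vectors up to $1\pm\varepsilon$.*

When $\varepsilon^{-2}\log n>N$, the identity serves as this map. By the usual net argument [3], Theorem 5 also preserves $H$ fixed subspaces of dimension at most $h$ using $O(\varepsilon^{-2}(h+\log H))$ rows.

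We can now define our map. Let $\lambda=\varepsilon/(1600J^2)$, take an expander from Lemma 2 with $\gamma=\lambda^p$, and set

$$b=\lceil\lambda^{-p/(p-1)}\rceil,\qquad t=\lceil(4J\lambda)^pD\rceil,\qquad B=8bJ .$$

Let $q$ be the least prime allowed by Lemma 4. Since $1\le g\le\lambda^pD$, these choices give

$$4g\le t\le \frac D2,\qquad 4J\lambda D^{1/p}\le t^{1/p}\le\frac{\varepsilon D^{1/p}}{200J}. \tag{3}$$

For a list of non-negative numbers, let $\operatorname{mid}_b$ be the average of the entries of ranks $b+1,\dots,2b$ in decreasing order. A short list is padded with zeros. We use two properties of this statistic:

- fewer than $2b$ entries strictly exceed it;
- it vanishes unless more than $b$ entries are positive.

One *round* takes $v\in\mathbb R_+^d$ and computes, for all buckets $r$, coordinates $i$ and edges $(i,r)$,

$$\begin{aligned}
\theta_r&=\operatorname{mid}_b\,(v_i: r\in\Gamma(i)), & c_{ir}&=\min\{v_i,\theta_r\},\\
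v_i'&=\operatorname{mid}_t\,(c_{ir}: r\in\Gamma(i)), & u_{ir}(v)&=v_i-\max\{v_i',c_{ir}\}.
\end{aligned} \tag{4}$$

The list defining $\theta_r$ runs over $i$, and the list defining $v_i'$ runs over $r$. The round *writes* $u(v)$ on the edges and *defers* $v'$. Note that $0\le v'\le v$.

Starting from $v^{(0)}=v$, put $v^{(j+1)}=(v^{(j)})'$ and $U(v)=\sum_{j=0}^{J-1}u(v^{(j)})$. For a signed vector $x$ with positive and negative parts $x_+$ and $x_-$, put $U(x)=U(x_+)-U(x_-)$. Our map is

$$f(x)=\frac1\nu\sum_{(i,r)}U_{ir}(x)\,\mathbf 1_{\{r\}\times G_i}\ \in\ \mathbb R^{[M]\times\mathbb F_q^2},\qquad \nu=\big(q(D-g)\big)^{1/p}. \tag{5}$$

▶ Remark. The number $U_{ir}(x)$ lies between $0$ and $x_i$. Thus $f$ applies a fixed sparse matrix, as the SJLT does, except that each entry is damped by a factor in $[0,1]$ depending on $x$.

## 3 Proof Overview

**Local isometries.** A sparse matrix with few rows has a row shared by many columns, and a vector aligned with that row is stretched. If the support $T$ were known, this would be easy to avoid: each coordinate would write only into the buckets it owns. This gives an exact isometry $A_T$ on $\mathbb R^T$.

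To compare $x$ with $y$, however, we need $T$ to contain both supports, while $f(x)$ must be computed without seeing $y$. We show that the single map $f$ is close to every $A_T$, in the sense that $f-A_T$ is $\varepsilon$-Lipschitz on $\mathbb R^T$.

**Lipschitz peeling.** In each round, a bucket sets a threshold $\theta_r$ that few coordinates exceed. A coordinate defers the part of its value that lies below many of its thresholds. It writes the rest, with a loss on only a few edges. Expansion halves the support of the deferred vector, so $J$ rounds suffice and every bucket stays lightly loaded.

The danger is that a perturbation grows from round to round, since even a factor 2 per round would lose a factor of about $k$. The two averages in (4) prevent this. The owner of a bucket has weight at most $1/b$ in its threshold, which in turn affects at most $2b$ edges. In $\ell_p$ the resulting gain is $O(b^{1/p-1})$, which is small because $p>1$. Expansion controls the non-owners. As a result, deferral is $(1+1/J)$-Lipschitz.

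## 4 Analysis of the nonlinear transform

### 4.1 A nonlinear restricted isometry: via Lipschitz peeling

▶ **Theorem 6.** *Fix $1<p<\infty$ and $\alpha>0$, and let $f$ be the map (5). For every $T$ with $|T|\le K$, there is a linear $\ell_p$-isometry $A_T:\mathbb R^T\to\mathbb R^m$ such that*

$$\forall x,y\in\mathbb R^T,\quad\|f(x)-f(y)-A_T(x-y)\|_p\le\varepsilon\|x-y\|_p. \tag{6}$$

*In particular, $f$ satisfies (1) on $\Sigma_k$. For some $Q=(\varepsilon^{-1}\log2d)^{O_{p,\alpha}(1)}$, the vector $f(x)$ has at most $Q\|x\|_0$ non-zeros and is computable in time $O(Q\|x\|_0)$.*

*With the explicit expander, $f$ is deterministic and $m\le k^{1+\alpha}Q$. With the random expander, stored as a table of size at most $dQ$, the conclusions hold with probability at least $9/10$ and $m\le kQ$.*

Define the *loss* of a round by

$$\delta_{ir}(v)=\max\{c_{ir}-v_i',0\},\qquad\text{so that}\qquad u_{ir}(v)=v_i-v_i'-\delta_{ir}(v). \tag{7}$$

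We first record the combinatorial properties of a round.

▶ **Lemma 7.** *Let $v\ge0$ with $\|v\|_0\le K$.*

(a) *Each bucket $r$ has fewer than $2b$ edges with $v_i>\theta_r$, and $u_{ir}(v)=0$ on its other edges.*

(b) *Each coordinate $i$ has fewer than $2t$ edges with $\delta_{ir}(v)>0$.*

(c) $\|v'\|_0\le\|v\|_0/2$.

**Proof.** The counts in (a) and (b) follow from the first property of $\operatorname{mid}$. If $v_i\le\theta_r$, then $c_{ir}=v_i\ge v_i'$, so $u_{ir}(v)=0$.

For (c), let $S$ be the support of $v$, and let $n_r$ be the number of elements of $S$ in bucket $r$. If $v_i'>0$, then $i\in S$ and more than $t$ buckets of $i$ have $\theta_r>0$. Each of these has $n_r\ge2$. By (2),

$$t\|v'\|_0\le\sum_{r:\,n_r\ge2}n_r\le2\sum_{r:\,n_r\ge1}(n_r-1)\le2g|S|.$$

The claim follows because $t\ge4g$. ◀

The next lemma is the heart of the proof.

▶ **Lemma 8.** *If $|T|\le K$ and $v,w\in\mathbb R_+^T$, then*

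$$\|v'-w'\|_p\le\Big(1+\frac1J\Big)\|v-w\|_p,\qquad\|\delta(v)-\delta(w)\|_p\le7t^{1/p}\|v-w\|_p .$$

**Proof.** Move the input along the segment from $v$ to $w$ with velocity $h=w-v$. Every quantity in (4) and (7) is a continuous, piecewise affine function of time. After removing finitely many times, we are left with open intervals on which these quantities are affine and all comparisons among them, and with zero, have constant outcomes. It suffices to bound the derivatives on one such interval. We denote them by dots. Coordinates outside $T$ and their edges carry only zeros, so we ignore them.

*Thresholds.* The sorted order in bucket $r$ is constant on the interval, with ties broken in a fixed way. Hence there is a set $W_r\subseteq T$ of at most $b$ coordinates in that bucket with

$$\dot\theta_r=\frac1b\sum_{i\in W_r:\ r\in O_i}h_i\ +\ \frac1b\sum_{i\in W_r:\ r\notin O_i}h_i,$$

where the $O_i$ are the sets of Lemma 3 for $T$.

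The first sum has at most one term, and each $i$ appears in it for at most $D$ buckets. As a vector indexed by $r$, the first part therefore has norm at most $b^{-1}D^{1/p}\|h\|_p$.

By convexity, the $p$th power of the absolute value of the second part is at most $b^{-1}\sum|h_i|^p$, summed over the same indices. Each $i$ appears there for at most $g$ buckets. So the second part has norm at most $(g/b)^{1/p}\|h\|_p$.

Call an edge $(i,r)$ *active* if the current input at $i$ exceeds $\theta_r$. Let $a_{ir}=\dot\theta_r$ on active edges, and $a_{ir}=0$ on all others. By Lemma 7(a), the choice of $b$ and $\gamma$, and (3),

$$\begin{aligned}
\|a\|_p\le(2b)^{1/p}\|\dot\theta\|_p&\le2\big(b^{1/p-1}D^{1/p}+g^{1/p}\big)\|h\|_p\\
&\le4\lambda D^{1/p}\|h\|_p\le\frac{t^{1/p}}J\|h\|_p .
\end{aligned} \tag{8}$$

*Deferred values.* We have $\dot c_{ir}=a_{ir}$ on active edges and $\dot c_{ir}=h_i$ on the others. The value $v_i'$ is the average of $c_{ir}$ over a fixed set $V_i$ of $t$ buckets. If $\mu_i\in[0,1]$ is the fraction of these edges that are inactive, then

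$$\dot v_i'=\mu_ih_i+\frac1t\sum_{r\in V_i}a_{ir}.$$

By convexity, the last term has norm at most $t^{-1/p}\|a\|_p$ as a vector indexed by $i$. Thus (8) gives $\|\dot v'\|_p\le(1+1/J)\|h\|_p$.

*Losses.* By Lemma 7(b), we have $\dot\delta_{ir}=\dot c_{ir}-\dot v_i'$ on fewer than $2t$ edges at each $i$, and $\dot\delta_{ir}=0$ on the rest. Since $|\dot c_{ir}|\le|a_{ir}|+|h_i|$,

$$\|\dot\delta\|_p\le\|a\|_p+(2t)^{1/p}\big(\|h\|_p+\|\dot v'\|_p\big)\le7t^{1/p}\|h\|_p .$$

Integrating along the segment proves both inequalities. ◀

**Proof of Theorem 6.** Fix $T$. Let $L$ copy each coordinate onto all its edges, so that $(Lz)_{ir}=z_i$. For $z\in\mathbb R^T$, let $L_Tz$ agree with $Lz$ on the edges with $i\in T$ and $r\in O_i$, and vanish elsewhere. For an edge vector $w$, let $Rw=\sum_{(i,r)}w_{ir}\mathbf 1_{\{r\}\times G_i}$. Then $f=\nu^{-1}RU$, and we define

$$A_T=\nu^{-1}RL_T .$$

Column $i$ of $A_T$ is $\nu^{-1}\mathbf 1_{O_i\times G_i}$. These columns are unit vectors in $\ell_p$ with disjoint supports, so $A_T$ is an isometry.

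Let $v\in\mathbb R_+^T$. Since $2^J>K$, Lemma 7(c) gives $v^{(J)}=0$. Summing (7) over the rounds yields

$$U(v)=Lv-\Lambda(v),\qquad\text{where }\Lambda(v)=\sum_{j=0}^{J-1}\delta(v^{(j)}).$$

All the $v^{(j)}$ lie in $\mathbb R_+^T$. By Lemma 8, the Lipschitz constant of $\Lambda$ on $\mathbb R_+^T$ is at most

$$7t^{1/p}\sum_{j=0}^{J-1}(1+1/J)^j\le20Jt^{1/p}.$$

For signed $x$, put $\Lambda(x)=\Lambda(x_+)-\Lambda(x_-)$. Then $U=L-\Lambda$ on all of $\mathbb R^T$, and $\Lambda$ is $40Jt^{1/p}$-Lipschitz there.

Now take $x,y\in\mathbb R^T$ and consider the edge vector

$$w=U(x)-U(y)-L_T(x-y)=(L-L_T)(x-y)-\big(\Lambda(x)-\Lambda(y)\big).$$

By the first expression and Lemma 7(a), $w$ has at most $4J(2b-1)+1\le B$ non-zeros in each bucket. By the second expression,

$$\|w\|_p\le\big(g^{1/p}+40Jt^{1/p}\big)\|x-y\|_p\le41Jt^{1/p}\|x-y\|_p .$$

The left side of (6) equals $\nu^{-1}\|Rw\|_p$. Applying Lemma 4 in each bucket, and then (3), we obtain

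$$\frac{\|Rw\|_p}{\nu}\le\Big(\frac2{D-g}\Big)^{1/p}\|w\|_p\le\frac{4}{D^{1/p}}\cdot41J\cdot\frac{\varepsilon D^{1/p}}{200J}\,\|x-y\|_p\le\varepsilon\|x-y\|_p .$$

This proves (6). For $x,y\in\Sigma_k$, taking $T$ to be the union of their supports gives (1).

It remains to count resources. The numbers $J,1/\gamma,b,D,q$ are all $(\varepsilon^{-1}\log2d)^{O_{p,\alpha}(1)}$. Since $m=Mq^2$, Lemma 2 gives the stated dimensions. Only the $D\|x\|_0$ edges leaving the support of $x$ take part in the computation, and each round is carried out by sorting values on those edges. Finally, each edge contributes to $q$ coordinates in (5). ◀

▶ Remark. For constant $\varepsilon$, the dimension $kQ$ is optimal up to the factor $Q$. Indeed, for $d\ge4k$ there are $\exp(\Omega(k\log(d/k)))$ binary vectors of weight $k$ whose pairwise distances agree up to a constant factor. A volume comparison then forces $m=\Omega(k\log(d/k))$ for any map.

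We have not optimized $Q$. For $p=2$ and the random expander, each input non-zero produces $O(\varepsilon^{-4}J^9\log^2d)$ output non-zeros, and $m=O(k\varepsilon^{-8}J^{18}\log^3d)$.

▶ Remark. It is essential that the points themselves are sparse. Suppose a map on $\mathbb R^d$ satisfied (1) for every pair with a $k$-sparse *difference*. It would be Lipschitz, and hence differentiable somewhere. Its derivative would be an RIP matrix, so the lower bound of [2] would apply.

### 4.2 The Euclidean case: reducing the dimension further

▶ **Theorem 9.** *Let $p=2$. Each of the following is achieved by a random map on $\Sigma_k$ that is drawn independently of the data. Once drawn, the map is evaluated in time $k\,(\varepsilon^{-1}\log2d)^{O(1)}$.*

(a) *For any $n$-point set $X\subseteq\Sigma_k$, condition (1) holds with probability at least $3/5$, and $m=O(\varepsilon^{-2}\log n)$.*

(b) *For $X=\Sigma_k$, condition (1) holds with probability at least $2/5$, and $m=O(\varepsilon^{-2}k\log(ed/k))$.*

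**Proof.** It suffices to obtain distortion $1\pm O(\varepsilon)$. We use the random expander, so the range of $f$ has dimension $k(\varepsilon^{-1}\log2d)^{O(1)}$. Part (a) follows by applying Theorem 5 to the vectors $f(x)-f(y)$ with $x,y\in X$.

For (b), we may assume $\varepsilon^{-2}k\le d$, since otherwise the identity works. Construct $f$ with accuracy $\varepsilon_0=\varepsilon^2/\log2d$. Then $\log(kD)=O(\log d)$.

We first count the linear pieces of $f$. Fix a set $S$ of $k$ coordinates. On $\mathbb R^S$, the evaluation of $f$ consists of linear operations and $O(J)$ batches of comparisons. Given the outcomes of the earlier batches, each batch finds the signs of $H=O((kD)^2)$ linear forms in $x$.

Any $H$ linear forms in $k$ variables have at most $(2H+1)^k$ sign patterns. This follows by induction, since the maximum number $P(H,k)$ satisfies $P(H,k)\le P(H-1,k)+2P(H-1,k-1)$. Hence $\Sigma_k$ is covered by

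$$d^k(kD)^{O(kJ)}=\exp(O(k\log^2d))$$

sets, on each of which $f$ agrees with a linear map of rank at most $k$.

Let $T$ range over the sets of size $\min\{2k,d\}$. Consider every subspace spanned by the ranges of two pieces of $f$ and the range of one $A_T$. There are $\exp(O(k\log^2d))$ such subspaces, each of dimension at most $4k$. Theorem 5 gives a map $\Psi_1$ that preserves all of them up to $1\pm\varepsilon$, with $m_1=O(\varepsilon^{-2}k\log^2d)$ rows.

Next, split the $m_1$ coordinates into $\lceil m_1/k\rceil$ blocks of size at most $k$. Use Theorem 5 again to draw a map $\Psi_2$ that preserves the coordinate subspace of each block and every subspace $\Psi_1A_T\mathbb R^T$. There are $\exp(O(k\log(ed/k)))$ of these subspaces, each of dimension at most $2k$. So $\Psi_2$ has $O(\varepsilon^{-2}k\log(ed/k))$ rows. Its norm on each block is at most 2, and the Cauchy-Schwarz inequality gives

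$$\|\Psi_2\|_{2\to2}\le2\lceil m_1/k\rceil^{1/2}=O(\varepsilon^{-1}\log d).$$

The expander, $\Psi_1$ and $\Psi_2$ all succeed with probability at least $\frac9{10}\cdot\frac23\cdot\frac23=\frac25$. Suppose they do. Take $x,y\in\Sigma_k$ and a set $T$ containing both supports. By (6),

$$f(x)-f(y)=A_T(x-y)+\xi,\qquad\|\xi\|_2\le\varepsilon_0\|x-y\|_2 .$$

The map $\Psi_2\Psi_1$ preserves the norm of the first term up to $1\pm O(\varepsilon)$. The vector $\xi$ lies in one of the subspaces preserved by $\Psi_1$, so

$$\|\Psi_2\Psi_1\xi\|_2\le O(\varepsilon^{-1}\log d)\cdot2\varepsilon_0\|x-y\|_2=O(\varepsilon)\|x-y\|_2 .$$

Thus $\Psi_2\Psi_1f$ is the required map. Both linear maps take time nearly linear in their input dimensions, which gives the stated running time. ◀

### 4.3 Inverting the map: via medians

RIP matrices are valued largely because they allow stable recovery. Inequality (6) gives our map the same property. The decoder below follows the sparse matching pursuit of Berinde, Indyk and Ružić [6].

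▶ **Theorem 10.** *Let $f$ satisfy Theorem 6 with $\varepsilon\le1/16$. Given $y=f(x)+\xi$, where $x\in\Sigma_k$ and $\xi$ is arbitrary, one can compute $x^{(j)}\in\Sigma_k$ in time $O(jdQ)$ such that*

$$\|x^{(j)}-x\|_p\le2^{-j}\|x\|_p+16\|\xi\|_p .$$

**Proof.** Start from $x^{(0)}=0$. Given $x^{(j)}$, compute for each $i\in[d]$

$$w_i=x_i^{(j)}+\nu\cdot\operatorname*{median}_{z\in\Gamma(i)\times G_i}\big(y-f(x^{(j)})\big)_z .$$

Let $x^{(j+1)}$ keep the $k$ entries of $w$ that are largest in magnitude. Each step takes time $O(dQ)$.

Let $T$ consist of these $k$ indices and the supports of $x$ and $x^{(j)}$, so that $|T|\le K$. By (6),

$$y-f(x^{(j)})=A_T(x-x^{(j)})+\zeta,\qquad\|\zeta\|_p\le\varepsilon\|x-x^{(j)}\|_p+\|\xi\|_p .$$

Fix $i\in T$. For $z\in O_i\times G_i$, we have $x_i^{(j)}+\nu(y-f(x^{(j)}))_z=x_i+\nu\zeta_z$. At least half of the $Dq$ entries defining the median lie on either side of it, counting ties, and only $gq$ of them are outside $O_i\times G_i$. So at least $(D/2-g)q\ge\nu^p/4$ indices $z\in O_i\times G_i$ satisfy $\nu|\zeta_z|\ge|w_i-x_i|$.

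The sets $O_i\times G_i$ are disjoint. Summing $p$th powers therefore gives $\|w_T-x\|_p\le4\|\zeta\|_p$, where $w_T$ is the restriction of $w$ to $T$. Since $x^{(j+1)}$ is a best $k$-sparse approximation to $w_T$,

$$\|x^{(j+1)}-x\|_p\le2\|w_T-x\|_p\le\tfrac12\|x^{(j)}-x\|_p+8\|\xi\|_p .$$

The theorem follows by induction. ◀
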